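# Evolution Strategies Need No Sample Reuse Below the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) add each sampled perturbation to a gradient estimate and then discard it. Trust Region Evolution Strategies and related methods try to do better by reusing samples. We determine what reuse can gain over an entire run. Consider any rotation-equivariant algorithm that makes $N$ adaptive Gaussian evaluations in dimension $d$, stays within the distance $O(\sqrt{d/N})$ that ES itself travels, and has unlimited memory and computation. For $1\ll N\ll d$, we characterize all learning curves of such algorithms by one matrix inequality. The result holds for every reward with a bounded number of return values, with no assumption of smoothness or low-dimensional structure. Each of these curves is also produced by an ES that uses every sample once, stores a bounded number of vectors, and makes no extra evaluations. For scale-free rewards, a single such ES is optimal without knowing the reward. The range of $N$ is sharp up to a constant factor: at $N=0.95d$, reuse can gain a constant while every such ES gains $O(1/d)$.

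## Introduction

Evaluating a policy is usually the most expensive step in reinforcement learning. Evolution Strategies (Salimans et al. 2017) spend these evaluations on random perturbations of a parameter $\theta\in\mathbb R^d$, in order to increase the Gaussian smoothing

$$J(\theta)=\mathbb E_{X\sim\mathcal N(\theta,\sigma^2I)}[F(X)] \tag{1}$$

of the expected return $F$. Each perturbation enters one gradient estimate and is never used again.

Liu et al. (2019) asked how the sampled data could be used more efficiently. Their Trust Region Evolution Strategies (TRES) optimize a surrogate of $J$ for several epochs on each batch, and they prove monotonic improvement for an idealized version. That guarantee leaves the underlying question open. An algorithm could keep every sample, fit any model to the archive, and use the model to decide where to sample next. How much better than ES could it be?

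Worst-case lower bounds do not answer this, since reuse might help on all but a few hard rewards. We compare algorithms on each reward separately. When $N\ll d$, we show that an iterate acts on the reward only through its length and a short vector, its *effective position*. The effective position must stay in an ellipsoid determined by the Fisher information collected so far. Running sums of the ES type can reach every point of that ellipsoid.

Our contributions are the following:

- A speed limit that characterizes the learning curves of all adaptive, equivariant Gaussian search algorithms on an arbitrary reward (Theorems 1 and 2).
- A proof that one-pass ES reproduces each of these curves, with the same number of evaluations and the same distance from the start at every step (Corollary 1).
- One algorithm that is optimal for all scale-free rewards at once (Theorem 3).
- A separation showing that reuse does help once $N$ is comparable to $d$ (Theorem 4).

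## Background

We start at the origin and choose units so that $\sigma=1$. Evaluating $x\in\mathbb R^d$ gives a return $y$ with probability $f(y\mid x)$. Returns lie in a set $\mathcal Y\subset[0,1]$ of size $B\ge2$. The *reward* $f$ is any measurable kernel, possibly deterministic, and $F(x)=\sum_y yf(y\mid x)$. We write $\hat x=x/|x|$, and $G$ denotes a standard Gaussian vector.

### Search Algorithms

**General algorithms.** At step $t=1,\dots,N$, an algorithm chooses $\theta_t$ in the trust region $|\theta_t|\le R$. This choice is an arbitrary randomized function of the past. The algorithm then draws a fresh $z_t\sim\mathcal N(0,I)$ and receives a return $y_t$ at $x_t=\theta_t+z_t$. Its output is $\theta_{N+1}$, also in the trust region. Batches correspond to repeated values of $\theta_t$. We put $r_t=|\theta_t|$ and $\rho_t=|x_t|$.

An algorithm is *equivariant* if an orthogonal change of coordinates in the reward changes the law of its iterates in the same way. It may be tailored to the reward in every other respect. Our speed limit also covers non-equivariant algorithms when the reward has a uniformly random orientation. This includes the coordinatewise update of TRES.

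**One-pass ES.** A one-pass ES with $k$ sums stores $g_1,\dots,g_k\in\mathbb R^d$, initially zero. At step $t$ it updates

$$g_i\leftarrow g_i+w_{t,i}\,z_t$$

and discards $z_t$. The fitness-shaping weights $w_{t,i}$ depend only on the scalars $(y_s,\rho_s)_{s\le t}$ and an independent random seed. The next iterate is an equivariant randomized function of the sums, these scalars and the seed.

### Scaling

For a fixed constant $A$ and a small constant $c$, we work in the range

$$NR^2\le Ad,\qquad 1/c\le N\le cd. \tag{2}$$

The first condition is the natural scale of ES. After $T$ iterations with learning rate $\alpha$ and $N$ evaluations in total, vanilla ES has moved $O(\alpha T\sqrt{d/N})$. Thus (2) covers any fixed total learning rate $\alpha T$.

## Methodology

We first define the effective model and state the speed limit. We then give a one-pass algorithm that attains it, and finally remove the need to know the reward. Proofs are in the supplementary material.

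### Effective Position and Information

Let $\lambda_r$ be the law of $|\theta+G|$ when $|\theta|=r$. Define

$$q_y(u,\rho)=\mathbb E\,f\Big(y\;\Big|\;\rho\,\frac{u+G}{|u+G|}\Big),\qquad \psi_y=2\nabla_u\sqrt{q_y},$$

$$\bar J(u,r)=\int\sum_y y\,q_y(u,\rho)\,d\lambda_r(\rho),\qquad M(u,r)=\int\sum_y(\psi_y\psi_y^\top)(u,\rho)\,d\lambda_r(\rho).$$

In this model $u$ controls the direction of a sample and $r$ controls its length. The matrix $M$ is the Fisher information about $u$ in one return, given the sample's length. Its trace is at most $2\log B$, by (7) below.

A path $(u_t,r_t)_{t\le N+1}$ with $0\le r_t\le R$ is **admissible** if, for every $t$,

$$u_t\in\mathcal E_t:=\Big\{u:\ uu^\top\preceq\frac{r_t^2}{d}\sum_{s<t}M(u_s,r_s)\Big\}. \tag{3}$$

An algorithm **follows** a path within $\delta$ if, for every $t\le N+1$ and every fixed unit vector $e$,

$$|\theta_t|=r_t,\qquad \mathbb E\langle e,\theta_t-u_t\rangle^2\le\delta,\qquad \mathbb E|J(\theta_t)-\bar J(u_t,r_t)|\le\delta. \tag{4}$$

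### Speed Limit

**Theorem 1.** *For all $A,B$ and $\delta>0$ there is $c>0$ such that the following holds under (2). On every reward, every equivariant algorithm can be coupled with a random admissible path that it follows within $\delta$.*

Taking traces in (3) gives $|u_t|\le r_t\sqrt{2N\log B/d}$. So only a small fraction of the displacement can point in any fixed useful direction, however the samples are used.

### One-Pass Algorithm

For $\epsilon>0$, define the regularized probabilities and scores

$$q_y^\epsilon=(1-\epsilon)q_y+\epsilon/B,\qquad m_y=\nabla_u\log q_y^\epsilon.$$

**Algorithm 1: One-pass ES along an admissible path**

1. **Input:** an admissible path $(u_t,r_t)$ and parameters $k,\epsilon$.
2. **Initialize:** $g_1=\dots=g_k=0$. Let $\pi_1,\dots,\pi_k$ be orthonormal leading eigenvectors of $\sum_{s\le N}M(u_s,r_s)$.
3. For $t=1,\dots,N+1$:
   - Find the shortest minimizer of $\sum_i(\langle g_i,\theta\rangle-\langle\pi_i,u_t\rangle)^2$ over $|\theta|\le r_t$.
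   - Add a uniformly oriented vector orthogonal to all $g_i$, to obtain $\theta_t$ of length $r_t$.
   - If $t\le N$, evaluate $\theta_t+z_t$, add $d^{-1}\langle\pi_i,m_{y_t}(u_t,\rho_t)\rangle z_t$ to each $g_i$, and discard $z_t$.

The reward enters only through scalar weights and targets, so the algorithm is equivariant.

**Theorem 2.** *For all $A,B$ and $\delta>0$ there are $k,\epsilon,c$ such that, under (2), Algorithm 1 follows every admissible path of every reward within $\delta$.*

Let $J^*$ be the supremum of $\bar J(u_{N+1},r_{N+1})$ over admissible paths. Using the random path of Theorem 1 as the seed of Algorithm 1 gives our main conclusion.

**Corollary 1.** *There are $k,c$, depending only on $A,B,\delta$, such that the following holds under (2). For every reward and every equivariant algorithm, there is a one-pass ES with $k$ sums whose iterates $\theta'_t$ can be coupled with those of the algorithm so that*

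$$|\theta'_t|=|\theta_t|,\qquad \mathbb E|J(\theta'_t)-J(\theta_t)|\le2\delta\qquad\text{for all }t\le N+1.$$

*The best expected final return is within $\delta$ of $J^*$, with or without sample reuse.*

### An Algorithm That Does Not Know the Reward

Algorithm 1 is tuned to the reward. The tuning can be done during the run if the reward is *scale-free*, meaning that $f(y\mid x)$ depends only on $\hat x$. A linear policy that picks the highest-scoring action is an example.

**Theorem 3.** *For all $A,B$ and $\delta>0$ there are $k,c$ such that, under (2), a single one-pass ES with $k$ sums satisfies $\mathbb EJ(\theta_{N+1})\ge J^*-\delta$ on every scale-free reward with returns in $\mathcal Y$.*

## Examples

### An Explicit Optimum

Let $y=\mathbf 1\{x^1>0\}$, where the superscript denotes the first coordinate. Write $\varphi,\Phi$ for the normal density and distribution function. Then $\bar J(u,r)=\Phi(u^1)$. The only nonzero entry of $M$ is $\varphi(u^1)^2/[\Phi(u^1)\Phi(-u^1)]$, whose maximum is $2/\pi$, at $u^1=0$. Hence

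$$J^*=\Phi\Big(R\sqrt{2N/(\pi d)}\Big).$$

One ES step on all $N$ samples attains this value asymptotically. Neither adaptivity nor reuse improves on it.

### Where Reuse Starts to Help

**Theorem 4.** *Let $y=\mathbf 1\{|x^1|>3/2\}$, $R=1$ and $N=\lfloor0.95d\rfloor$. There are absolute constants $c_0,C>0$ such that, for large $d$:*

1. *some equivariant algorithm has $\mathbb EJ(\theta_{N+1})\ge J(0)+c_0$;*
2. *every one-pass ES with $k\ge1$ sums has $\mathbb EJ(\theta_{N+1})\le J(0)+Ck/d$.*

## Related work

Sample reuse in parameter space has been developed through importance weighting and importance mixing (Zhao et al. 2013; Metelli et al. 2018; Campos, Giro-i-Nieto, and Torres 2018; Pourchot, Perrin, and Sigaud 2018), and through the surrogate of TRES. These works study particular methods. Zeroth-order lower bounds (Duchi et al. 2015; Xia and Yuan 2026) cover all methods, but on specially constructed objectives. Optimal recombination weights are known for spherical and quadratic objectives (Arnold 2006; Akimoto, Auger, and Hansen 2020). In language model fine-tuning, ES has been observed to move mostly in irrelevant directions (Hoy, Wang, and Pan 2026; Dailey et al. 2026). Theorem 1 shows that this is unavoidable in our model.

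The closest ideas come from high-dimensional learning. Kinouchi and Caticha (1992) derived optimal online weights for a perceptron, and our score weights follow their principle. Exact Bayes-optimal limits have been obtained for nonadaptive data from targets that depend on a few directions (Barbier et al. 2019; Aubin et al. 2018). For such targets, the slow escape of online methods from a saddle and the benefit of reusing batches are also known (Ben Arous, Gheissari, and Jagannath 2021; Dandi et al. 2024). Theorem 4 is an ES version of that phenomenon. Simchowitz, El Alaoui, and Recht (2018) bound adaptive eigenvector queries by a recursion between information and overlap, and our proof uses a recursion of the same kind.

Theorems 1 and 2 differ from these results in treating an arbitrary reward and an arbitrary adaptive algorithm together, with no loss of a constant factor.

## Conclusion and Future Work

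At the natural scale of ES, and with far fewer evaluations than parameters, a few well-shaped running sums achieve everything that equivariant sample reuse can achieve. This stops being true when $N$ is comparable to $d$.

Our constants are not practical, and Theorem 3 in particular is an existence result. We assume independent isotropic perturbations of fixed variance and a bounded number of return values. Antithetic sampling and runs with $NR^2/d\to\infty$ remain open.

## Supplementary Material

Lemmas 1–3 show that one evaluation behaves as in the effective model. Lemma 4 bounds the error in the effective position by the errors made at earlier steps. Solving this recursion proves Theorems 1 and 2.

Constants $C$ depend only on $A,B$, and subscripts show any further dependence. The notation $o(1)$ refers to $c\to0$, uniformly in the reward, the algorithm and $t$. In particular, $1/N$, $N/d$ and $R^2/d$ are $o(1)$. We put $U_0=\sqrt{2A\log B}$, which bounds every admissible $|u_t|$. Standard concentration and Gaussian matrix bounds are in Vershynin (2018). We also use the entropy inequality

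$$\mathbb E_P\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}\exp\phi.$$

### Preliminaries

**Random orientation.** Let $O$ be a Haar orthogonal matrix. We run an arbitrary algorithm on $f(\cdot\mid Ox)$ and prove (4) with $v_t=O\theta_t$ in place of $\theta_t$. For an equivariant algorithm, $(v_t)$ has the law of the iterates on $f$. The *data* consist of the algorithm's internal randomness and the pairs $(z_s,y_s)$.

If the returns were independent and uniform on $\mathcal Y$, the data would be independent of $O$. The true law has density at most $B^N$ with respect to that law. This gives the following domination principle.

**(D)** If an event has Haar probability at most $p$ for each fixed value of the data, its true probability is at most $B^Np$.

**Random subspaces.** We use the spherical Brascamp–Lieb inequality, which goes back to Carlen, Lieb and Loss (see Barthe et al. 2011, Section 3.1). If $x$ is uniform on a sphere, $c_i>0$ and $\sum_ic_iP_{E_i}\preceq I$, then for nonnegative $h_i$,

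$$\mathbb E\prod_ih_i(P_{E_i}x)^{c_i/2}\le\prod_i\big(\mathbb Eh_i(P_{E_i}x)\big)^{c_i/2}.$$

Let $h$ be bounded with mean zero, and put $\phi_i=\mathbb E[h\mid P_{E_i}x]$. Expanding at $h_i=\exp(s\phi_i)$ as $s\to0$ gives $\mathbb E(\sum_ic_i\phi_i/2)^2\le S:=\sum_ic_i\mathbb E\phi_i^2/2$. Since $S=\mathbb E[h\sum_ic_i\phi_i/2]$, Cauchy–Schwarz gives $S\le\mathbb Eh^2$. Apply this to many independent copies of a random subspace $L$ that is independent of $x$. In the limit, for every bounded $h$,

$$\mathbb E\big(\mathbb E[h\mid L,P_Lx]-\mathbb Eh\big)^2\le2\|\mathbb EP_L\|\operatorname{Var}h. \tag{5}$$

If $L$ is a uniform $n$-dimensional subspace of $\mathbb R^D$ and $e$ is a unit vector, Jensen's inequality and comparison with $\chi_n^2$ give

$$\mathbb E\exp(D|P_Le|^2/4)\le2^{n/2}. \tag{6}$$

**Length and direction.** Let $x\sim\mathcal N(v,s I)$ with $1/2\le s\le1$, and let $E$ be an $n$-dimensional subspace containing $v$.

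**(I)** The law of $(|x|,P_E\hat x)$ is within total variation $C\sqrt{(n+|v|^2)/d}$ of the product of the laws of $|x|$ and $P_Ex/\mathbb E|x|$.

Indeed, we may assume $n+|v|^2\le d/2$. Write $|x|^2=|P_Ex|^2+s\chi^2_{d-n}$. The first term fluctuates by $O(\sqrt{n+|v|^2})$, and shifting the second by $a$ costs $O(|a|/\sqrt d)$ in total variation. So $|x|$ is nearly independent of $P_Ex$. Dilating $P_Ex$ by $1+a$ costs $O(|a|\sqrt{n+|v|^2})$, and here $\mathbb E|a|=O(d^{-1/2})$.

Taking $E$ to be a line shows that $|x|$ and $\hat x$ are nearly independent when $|v|^2=o(d)$.

**Gaussian smoothings.** Let $q>0$ be the Gaussian smoothing of a $[0,1]$-valued function, and put $\ell=\log(2/q)$. Then $\nabla\log q$ and $\nabla^2\log q+I$ are the mean and covariance of a law whose density relative to $G$ is at most $1/q$. The entropy inequality gives

$$|\nabla\log q|^2\le2\log(1/q),\qquad\|\nabla^2\log q\|\le C\ell. \tag{7}$$

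Consequently $\sqrt\ell$ is $C$-Lipschitz, and $\psi=2\nabla\sqrt q$ is bounded and $C$-Lipschitz. Moreover,

$$\big|\sqrt{q(a)}\,\nabla\log q(u)-\psi(u)\big|\le C|a-u|. \tag{8}$$

To check (8), bound its left side by $C|\sqrt{q(a)}-\sqrt{q(u)}|\sqrt{\ell(u)}$. If $|a-u|\le1$, use the mean value theorem and the boundedness of $\sqrt q\,\ell$. Otherwise use $\sqrt{\ell(u)}\le\sqrt{\ell(a)}+C|a-u|$.

These facts apply to $q_y^\epsilon(\cdot,\rho)$ with constants independent of $\epsilon$. They also apply to $q_y(\cdot,\rho)$ unless it vanishes identically, in which case $\psi_y=0$.

### One Evaluation

Write $\|\cdot\|_r$ for the $L^2(\lambda_r)$ norm in $\rho$.

**Lemma 1.** *Fix $\zeta>0$ and a unit vector $e_0$. There is $k_1=k_1(A,B,\zeta)$ such that the following holds for small $c$. There are projections $\Pi_r$, $0\le r\le R$, of rank at most $k_1$, with $e_0$ in their ranges and with at most $d^2$ distinct values. If $v$ is uniform on the sphere of radius $r$, then with probability at least $1-(2B)^{-N}$,*

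$$\|q_y(v)-q_y(a)\|_r+\|\partial_eq_y(v)-\partial_eq_y(a)\|_r\le\zeta$$

*for all $y$, all unit $e$, and all $a=u+\Pi_r(v-u)$ with $|u|\le U_0$.*

*Proof.* Since $r^2/d\le A/N$, concentration on the sphere gives $U_1=U_1(A,B)$ such that the $U_1$-neighborhood of any set of measure at least $1/2$ has measure at least $1-(2B)^{-N}$. Put $U=U_0+U_1+2$.

Let $T_n=\nabla^nq_y/\sqrt{n!}$. These are Hermite coefficients of a function bounded by one. Thus $\sum_n\|T_n\|_F^2\le1$ at every point, and

$$q_y(v+w)=\sum_n\langle T_n(v),w^{\otimes n}\rangle/\sqrt{n!}.$$

Consider the quadratic form $e\mapsto\sum_y\sum_{n\ge1}\int\|T_n(0)[e]\|_F^2\,d\lambda_r$, where $[e]$ contracts one index. Its trace is at most $B$. Let $\Pi$ project onto the span of $e_0$ and the $k_1-1$ leading eigenvectors. Replacing $w$ by $\Pi w$ one factor at a time gives

$$\sup_{|w|\le U}\|q_y(w)-q_y(\Pi w)\|_r\le\sqrt{B/k_1}\sum_n nU^n/\sqrt{n!}\le C/\sqrt{k_1}. \tag{9}$$

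Define $\Pi_r$ using the nearest multiple of $1/d$ in place of $r$. This changes $\lambda_r$ by at most $1/d$ in total variation, so it adds $o(1)$ to (9).

Now put $s=r^2/d$ and $v^0=\sqrt s\,G$. The Gaussian Poincaré inequality gives $\mathbb E\|T_n(v^0)-\mathbb ET_n(v^0)\|_F^2\le s(n+1)$. By the definition of $q_y$, we have $\mathbb Eq_y(v^0+w)=q_y(w/\sqrt{1+s})$. Summing the series yields

$$\mathbb E\sup_{|w|\le U}\|q_y(v^0+w)-q_y(w)\|_r\le C\sqrt s.$$

The same bound holds for $v^0$ uniform on the sphere of radius $r$. Indeed, radial projection moves $v^0$ by $O(\sqrt s)$ on average, and $q_y$ is $1$-Lipschitz. Also $\mathbb E|\Pi_rv^0|^2\le k_1s$. Hence, on at least half of the sphere, these suprema and $|\Pi_rv^0|$ are all $o(1)$.

With the required probability, $v=v^0+u'$ for such a point $v^0$ and some $|u'|\le U_1$. For $|w|\le1$, up to errors $C/\sqrt{k_1}+o(1)$ in $\|\cdot\|_r$,

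$$q_y(v+w)\approx q_y(u'+w)\approx q_y(\Pi_r(u'+w))\approx q_y(\Pi_r(a+w))\approx q_y(a+w).$$

Second derivatives of $q_y$ are bounded, so finite differences in $w$ give the claim for $\partial_eq_y$. ∎

An algorithm also knows the inner products of a new sample with all earlier samples. The next lemma shows that these say almost nothing about the new return.

**Lemma 2.** *For every $\zeta>0$ there is $c_1>0$ with the following property. Let $L\ne\{0\}$ be a subspace, let $\theta\in L$ with $|\theta|^2+\dim L\le c_1d$, and let $|h|\le1$. Put $v=O\theta$ and $\Lambda=OL$, and let $x\sim\mathcal N(v,I)$. With probability at least $1-\exp(-c_1d)$ over $O$,*

$$\mathbb E_x\big|\mathbb E_x[h(\hat x)\mid P_\Lambda\hat x]-\mathbb E_xh(\hat x)\big|\le\zeta.$$

*Proof.* Condition $O$ on any event of probability at least $\exp(-c_1d)$. It suffices to show that the mean of the left side then tends to zero with $c_1$, because we can take this event to be the failure event.

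Put $\tau=\sqrt{c_1}$. With independent Gaussians $G_1,G_2$, write

$$v'=v+\sqrt\tau\,G_1,\qquad x=v'+\sqrt{1-\tau}\,G_2.$$

Let $E=\Lambda+\mathbb Rv'$, $\Lambda'=E\cap(v')^\perp$ and $a=\langle\hat x,\hat v'\rangle$. We make three approximations in $L^1$.

First, given $(v',a)$, the vector $\hat x$ is uniform on a sphere parallel to $(v')^\perp$ and is independent of $O$. Before $O$ is conditioned, $\Lambda'$ is uniform in $(v')^\perp$ given $v'$. Apply (6) and the entropy inequality to a leading eigenvector of $\mathbb E[P_{\Lambda'}\mid v']$. This gives $\mathbb E\|\mathbb E[P_{\Lambda'}\mid v']\|\le Cc_1$. By (5),

$$\mathbb E[h\mid O,v',P_E\hat x]\approx\mathbb E[h\mid v',a].$$

Second, $|v'|^2$ is of order $\tau d$ and $|P_\Lambda v'|^2=O(c_1d)$, in probability. By (I), the law of $P_E\hat x$ given $(O,v')$ is close to an isotropic Gaussian. Under that Gaussian, the canonical correlation of $a$ and $P_\Lambda\hat x$ is $|P_\Lambda\hat v'|=O(\sqrt{c_1/\tau})$. So they are nearly independent, and averaging the previous display gives

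$$\mathbb E[h\mid O,v',P_\Lambda\hat x]\approx\mathbb E[h\mid v'].$$

Third, given $O$, the variable $\mathbb E[h\mid v']$ has mean $\mathbb E_xh$. Its variance is at most $\tau$, by Hermite expansion. Averaging over $v'$ given $(O,P_\Lambda\hat x)$ completes the proof. ∎

**Revealing the orientation.** Add a dummy evaluation at step $N+1$. Apply Gram–Schmidt to $\theta_1,z_1,\theta_2,z_2,\dots$ to obtain $\nu'_1,\nu_1,\nu'_2,\nu_2,\dots$. If $\theta_t$ adds no new direction, choose any new unit vector as a function of the data. Put

$$L_t=\operatorname{span}(\nu'_1,\nu_1,\dots,\nu'_t),\qquad\omega'_t=\sqrt d\,O\nu'_t,\qquad\omega_t=\sqrt d\,O\nu_t.$$

Past returns depend on $O$ only through directions already revealed. We can therefore generate step $t$ in this order:

1. Choose $\theta_t$. Draw $\omega'_t$ uniformly from the sphere of radius $\sqrt d$ orthogonal to the earlier $\omega$'s. Let $\mathcal F_t$ contain everything generated so far.
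2. Draw $z_t$. Draw $y_t$ from its conditional law $p_t$ given $(\mathcal F_t,z_t)$.
3. Draw $\omega_t$ from its conditional law. This law has density at most $1/p_t(y_t)$ relative to the uniform law on the remaining sphere. Call its mean $b_t=b_t(y_t)$.

That uniform law satisfies $\mathbb E\exp\langle w,\omega\rangle\le\exp|w|^2$. With $p=p_t(y_t)$, the density bound therefore gives $|b_t|^2\le4\log(1/p)$ and

$$\log\mathbb E\big[\exp\langle w,\omega_t-b_t\rangle\mid\mathcal F_t,z_t,y_t\big]\le\min\big\{C|w|^2\log(2/p),\ 2|w|^2+2\log(1/p)\big\}. \tag{10}$$

The first bound holds because the subgaussian norm is at most $C\sqrt{\log(2/p)}$. The second follows directly from the density bound and the bound on $|b_t|$.

A *forecast* is a sequence $u_t$ with $|u_t|\le U_0$, where $u_t$ depends only on the data before $z_t$. For a forecast, put

$$\Pi_t=\Pi_{r_t},\qquad\Delta_t=|\Pi_t(v_t-u_t)|,\qquad m_t=m_{y_t}(u_t,\rho_t).$$

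By (7), $|m_t|\le C_\epsilon$. Let $\mathcal U$ be a union of $1/4$-nets of the unit spheres in the ranges of the $\Pi_r$, so that $|\mathcal U|\le9^{k_1}d^2$.

**Lemma 3.** *For every $\eta>0$, we can choose $\epsilon\le\eta$, then $k_1$, then $c$, so that the following holds for every forecast. There are $\mathcal F_t$-measurable variables $\xi_t$ with $\mathbb E\xi_t\le C\,\mathbb E\Delta_t^2+\eta$ that bound the conditional expectation, given $\mathcal F_t$, of each of*

$$\mathrm{KL}\big(p_t\,\|\,q^\epsilon(u_t,\rho_t)\big),\qquad\sum_y\big|\sqrt{p_t(y)}\,m_y(u_t,\rho_t)-\psi_y(u_t,\rho_t)\big|^2,\qquad\langle e,b_t-m_t\rangle^2\quad(e\in\mathcal U).$$

*Proof.* Write $X\approx Y$ if $\mathbb E\max_{y,\,e\in\mathcal U}\mathbb E[|X-Y|\mid\mathcal F_t]$ can be made arbitrarily small by the choice of $k_1$ and $c$. Let $a=u_t+\Pi_t(v_t-u_t)$, so that $|a-u_t|=\Delta_t$. We first show

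$$p_t(y)\approx q_y(a,\rho_t),\qquad p_t(y)\langle e,b_t(y)\rangle\approx\partial_eq_y(a,\rho_t). \tag{11}$$

Given $\mathcal F_t$, the point $x=Ox_t$ has law $\mathcal N(v_t,I)$. Put $\Lambda=OL_t$ and $h_\rho(\hat x)=f(y\mid\rho\hat x)$. Note that $\omega_t$ is a function of $\hat x$. The left sides of (11) are

$$\mathbb E_x[h_\rho\mid P_\Lambda\hat x]\quad\text{and}\quad\mathbb E_x[h_\rho\langle e,\omega_t\rangle\mid P_\Lambda\hat x],$$

evaluated at $\rho=\rho_t$. All terms in (11) are bounded. By (I), we may thus treat $\rho\sim\lambda_{r_t}$ as independent of $\hat x$.

By (6) and (D), $\max_{e\in\mathcal U}|P_\Lambda e|=o(1)$ in probability. Hence the three variables

$$\langle e,\omega_t\rangle,\qquad\langle e,x-v_t\rangle,\qquad(\mathbb E_x|x|)\langle e,\hat x\rangle-\langle e,v_t\rangle$$

differ by $o(1)$ in conditional $L^2$. The second is standard normal. In the third, round $\langle e,v_t\rangle$ to a multiple of $1/d$ and truncate the result at a large constant. This has arbitrarily small $L^2$ cost.

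For fixed $\rho$ and fixed data, we are left with at most $C_{k_1}d^4$ bounded functions of $\hat x$, from a list that does not depend on $O$. Lemma 2, a union bound and (D) apply to all of them, because $B^Nd^4\exp(-c_1d)=o(1)$. Thus the two conditional expectations are close to

$$\mathbb E_xh_\rho=q_y(v_t,\rho)\quad\text{and}\quad\mathbb E_x[h_\rho\langle e,x-v_t\rangle]=\partial_eq_y(v_t,\rho).$$

Integrate over $\rho$. Then use Lemma 1 and (D) to replace $v_t$ by $a$. This proves (11).

We now omit the argument $\rho_t$. For fixed $\epsilon$, relative entropy with respect to $q^\epsilon$ is uniformly continuous in its first argument. By (11) and data processing for Gaussian shifts,

$$\mathrm{KL}(p_t\|q^\epsilon(u_t))\approx\mathrm{KL}(q(a)\|q^\epsilon(u_t))\le\Delta_t^2/2-\log(1-\epsilon).$$

Next, $|\sqrt{q_y^\epsilon}-\sqrt{q_y}|\le\sqrt\epsilon$. Both square roots have bounded Hessians, so their gradients differ by at most $C\epsilon^{1/4}$. Applying (7) and (8) to $q_y^\epsilon$ gives

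$$\big|\sqrt{q_y(a)}\,m_y(u_t)-\psi_y(u_t)\big|\le C\Delta_t+C\epsilon^{1/4}.$$

Together with (11), this bounds the second quantity.

Finally, the map $(p,g)\mapsto g/\sqrt p$, extended by zero at the origin, is uniformly continuous on $\{0\le p\le1,\ |g|\le2p\sqrt{\log(1/p)}\}$. So (11) gives

$$\sqrt{p_t(y)}\,\langle e,b_t(y)\rangle\approx\langle e,\psi_y(a)\rangle.$$

Since $|\psi_y(a)-\psi_y(u_t)|\le C\Delta_t$, the third bound follows from the second. Choose $\epsilon$ first, and then make the errors denoted by $\approx$ small. ∎

### The Whole Run

Fix $\eta$ and the parameters of Lemma 3, and define

$$K_t=\frac1d\sum_{s<t}m_sz_s^\top,\qquad\kappa_t=\eta+\frac1N\sum_{s<t}\mathbb E\Delta_s^2.$$

Let $H_t$ be the Hausdorff distance between $\{K_t\theta:|\theta|\le r_t\}$ and the ellipsoid $\mathcal E_t$ of the forecast.

**Lemma 4.** *For small enough $c$, every forecast satisfies*

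$$\mathbb EH_t^2\le C\kappa_t,\qquad\mathbb E|\Pi_t(v_t-K_t\theta_t)|^2\le C\kappa_t\log(2+1/\kappa_t).$$

*The constant $C$ does not depend on $\eta,\epsilon,k_1$.*

*Proof.* In the Gram–Schmidt basis, the coordinates of the vectors $P_{L_s}z_s$ are independent standard normals. The remaining component of $z_s$ is $\nu_s$ times a $\chi_{d-2s+1}$ variable. So the matrix with columns $z_s-\sqrt d\,\nu_s$ has expected squared operator norm at most $CN$. With $K'_t=d^{-1/2}\sum_{s<t}m_s\nu_s^\top$, it follows that

$$R^2\,\mathbb E\|K_t-K'_t\|^2\le C_\epsilon N/d=o(1).$$

We may therefore work with $K'_t$.

Both $|m_s|$ and $|b_s-m_s|$ have fourth moments at most $C_\epsilon$. For either sequence, call it $w_s$, orthogonality of martingale differences gives

$$\mathbb E\Big\|\frac1N\sum_{s<t}\big(w_sw_s^\top-\mathbb E[w_sw_s^\top\mid\mathcal F_s]\big)\Big\|_F\le C_\epsilon/\sqrt N. \tag{12}$$

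*The ellipsoids.* Their support functions in a unit direction $e$ are

$$\frac{r_t}{\sqrt d}\Big(\sum_{s<t}\langle e,m_s\rangle^2\Big)^{1/2}\quad\text{and}\quad\frac{r_t}{\sqrt d}\Big(\sum_{s<t}e^\top M(u_s,r_s)e\Big)^{1/2}.$$

By (12), replacing each $\langle e,m_s\rangle^2$ by its conditional expectation costs $o(1)$ in mean square, uniformly in $e$. By the triangle inequality in $L^2$ and the second bound of Lemma 3, the remaining difference is at most $(AN^{-1}\sum_{s<t}\xi_s)^{1/2}$. This proves the first claim.

*The position.* Put $\beta_s=\langle\theta_t,\nu_s\rangle/\sqrt d$ and $\beta'_s=\langle\theta_t,\nu'_s\rangle/\sqrt d$. Then $|\beta|^2+|\beta'|^2\le A/N$, and

$$v_t-K'_t\theta_t=\underbrace{\sum_{s\le t}\beta'_s\omega'_s+\sum_{s<t}\beta_s(\omega_s-b_s)}_{X}+\sum_{s<t}\beta_s(b_s-m_s).$$

After applying $\Pi_t$, the last sum has squared norm at most

$$\frac{2A}N\max_{e\in\mathcal U}\sum_{s<t}\langle e,b_s-m_s\rangle^2.$$

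By (12) and Lemma 3, its expectation is at most $C\kappa_t$.

The coefficients in $X$ depend on later returns, so $X$ is not a martingale sum. This is the effect of reuse. To control it, let $P$ be the true law up to $\mathcal F_t$. Let $P'$ be the law in which each $y_s$ is drawn from $q^\epsilon(u_s,\rho_s)$ and all other conditional laws are unchanged. If $p_s(y_s)=0$ under $P'$, draw $\omega_s$ uniformly and put $b_s=0$. The chain rule and Lemma 3 give

$$\mathrm{KL}(P\|P')\le CN\kappa_t.$$

Under $P'$, the data evolve without reference to the $\omega$'s. Conditioning on all the data therefore fixes $\beta,\beta',\Pi_t$ and preserves the successive conditional laws of the $\omega$'s.

For $0<\tau\le1$, set

$$\Gamma=2\sum_{s<t}\log\frac1{p_s(y_s)}\,\mathbf 1\{0<p_s(y_s)<\tau\},\qquad V=\frac{C\log(2/\tau)}N.$$

Use the first bound of (10) when $p_s(y_s)\ge\tau$ and the second when $0<p_s(y_s)<\tau$. Successive conditioning gives

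$$\mathbb E_{P'}\big[\exp(\langle w,X\rangle-\Gamma)\mid\text{data}\big]\le\exp(V|w|^2/2).$$

Integrating over $w$ in the range of $\Pi_t$, with weight $\exp(-V|w|^2)$, yields

$$\mathbb E_{P'}\exp\big(|\Pi_tX|^2/(4V)-\Gamma\big)\le2^{k_1/2}.$$

Under the true law, $\mathbb E\Gamma\le2NB\sup_{p<\tau}p\log(1/p)\le CN\sqrt\tau$. The entropy inequality now gives

$$\mathbb E|\Pi_tX|^2\le C\log(2/\tau)\,\big(\kappa_t+k_1/N+\sqrt\tau\big).$$

Take $\tau=\min(1,\kappa_t^2)$, and take $c$ small enough that $k_1/N\le\eta$. ∎

### Proof of Theorems 1 and 2

We first find, in each case, a forecast with

$$\mathbb E|K_t\theta_t-u_t|^2\le C\kappa_t. \tag{13}$$

For Theorem 1, define $u_t$ recursively as the point of $\mathcal E_t$ nearest to $K_t\theta_t$. This path is admissible and depends only on the past data. Since $|K_t\theta_t-u_t|\le H_t$, Lemma 4 gives (13).

For Theorem 2, use the given path and take $k\ge1/\eta$. Let $Q$ project onto the span of $\pi_1,\dots,\pi_k$. Every $u\in\mathcal E_t$ has $|(I-Q)u|\le U_0/\sqrt k$. Algorithm 1 stores $QK_t$ and minimizes $|Q(K_t\theta-u_t)|$. Therefore

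$$|Q(K_t\theta_t-u_t)|\le H_t,\qquad|(I-Q)(K_t\theta_t-u_t)|\le H_t+2U_0/\sqrt k,$$

and (13) follows again.

Combining (13) with Lemma 4 gives

$$N(\kappa_{t+1}-\kappa_t)=\mathbb E\Delta_t^2\le C\kappa_t\log(2+1/\kappa_t). \tag{14}$$

We finish as in Osgood's uniqueness argument. As long as $\kappa_t\le1/2$, inequality (14) implies

$$\log(1/\kappa_{t+1})\ge(1-C/N)\log(1/\kappa_t).$$

Since $\kappa_1=\eta$, for small $\eta$ and large $N$ induction gives $\kappa_t\le\eta^{\exp(-2C)}$ for all $t\le N+1$. By (14), $\mathbb E\Delta_t^2$ and $\mathbb E\xi_t$ tend to zero with $\eta$, uniformly in $t$.

The range of $\Pi_t$ contains $e_0$, which was arbitrary, and neither forecast depends on $e_0$. This gives the middle condition in (4). Finally, $J(v_t)=\mathbb E[\sum_yyp_t(y)\mid\mathcal F_t]$. Pinsker's inequality gives

$$\mathbb E|J(v_t)-\bar J(u_t,r_t)|\le\sqrt{\mathbb E\xi_t}+\epsilon.$$

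Choosing $\eta$ small proves both theorems. ∎

### Proof of Theorem 3

For a scale-free reward, $q$ and $M$ do not depend on $\rho$ or $r$, and $\bar J=J$. Put $\alpha=NR^2/d$. If $2\alpha\log B\le\delta^2$, output zero; this suffices because $J$ is $1$-Lipschitz. So assume that $\alpha$ is bounded below.

A *design* of depth $n$ is a real array $h=(h_{ijy})$, with $1\le j<i\le n+1$. Its positions and cost are

$$a_1=0,\qquad a_i=\sum_{j<i}\sum_yh_{ijy}\nabla q_y(a_j),\qquad\operatorname{cost}(h)=\max_i\sum_{j<i}\sum_yh_{ijy}^2q_y(a_j).$$

Its value is $J(a_{n+1})$.

**A finite list of designs suffices.** Take an admissible path with $J(u_{N+1})\ge J^*-\delta/8$. Choose independent uniform $\tau_i\in((i-1)/n,i/n]$ for $i\le n$. Put $t_i=\lceil N\tau_i\rceil$ and $t_{n+1}=N+1$. Since $\|M\|_F\le C$, Doob's inequality shows that some choice satisfies

$$\frac1N\sum_{s<t_i}M(u_s)\preceq\frac1n\sum_{j<i}M(u_{t_j})+Cn^{-1/2}I\qquad\text{for all }i.$$

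By (3), there are coefficients with $\sum_{j,y}\beta_{ijy}^2\le\alpha/(n+4)$ such that $u_{t_i}$ is within $Cn^{-1/4}$ of $\sum_{j<i}\sum_y\beta_{ijy}\psi_y(u_{t_j})$.

Define recursively $h_{ijy}=\beta_{ijy}/\sqrt{q_y(a_j)}$ if $q_y(a_j)\ge1/n$, and $h_{ijy}=0$ otherwise. By (7), the omitted terms contribute at most $C\sqrt{(\log n)/n}$. The Lipschitz bound on $\psi_y$ gives

$$|a_i-u_{t_i}|^2\le Cn^{-1/2}+\frac Cn\sum_{j<i}|a_j-u_{t_j}|^2.$$

Hence $|a_i-u_{t_i}|\le Cn^{-1/4}$, by Gronwall's inequality. The entries of $h$ are at most $\sqrt A$ in absolute value.

Fix $n$ large and round the entries to a fine grid. Positions and costs are Lipschitz in $h$ on this box, uniformly over rewards. We obtain a finite list, independent of the reward, that always contains a design of cost at most $\alpha/(n+3)$ and value at least $J^*-\delta/2$.

**Running a design.** Use $N'$ samples in each phase, where $N'/N$ is bounded below and $(n+1)N'\le N$. In phase $i$, sample around $\vartheta_i=\sum_{j<i}\sum_yh_{ijy}g_{jy}$, projected onto the trust region. Accumulate

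$$g_{iy}=\frac1{N'}\sum_{t\text{ in phase }i}\mathbf 1\{y_t=y\}\,z_t.$$

Suppose that the cost is at most a fixed fraction, less than one, of $N'R^2/d$. Then $|a_i|\le U_0$ by Cauchy–Schwarz. We claim that $q(\vartheta_i)-q(a_i)\to0$ in probability.

Here the projection $\Pi$ of Lemma 1 can be taken independent of $r$. Suppose inductively that $\Pi\vartheta_j$ is close to $\Pi a_j$ for $j<i$. Lemma 1 and (D) show that $q$ and $\nabla q$ at $\vartheta_j$ are close to their values at $a_j$. Given $\vartheta_j$, the sum $g_{jy}$ has mean $\nabla q_y(\vartheta_j)$ and covariance at most $I/N'$. So $\Pi\sum_{j,y}h_{ijy}g_{jy}$ is close to $\Pi a_i$.

All singular values of $(z_1,\dots,z_N)$ are $(1+o(1))\sqrt d$ in probability. The squared length of $\sum_{j,y}h_{ijy}g_{jy}$ is thus $(1+o(1))(d/N')\sum_{j,y}h_{ijy}^2\hat q_{jy}$, where $\hat q_{jy}$ is the frequency of $y$ in phase $j$. By the cost condition, the projection onto the trust region is inactive with probability tending to one. The depth is fixed and $\zeta$ in Lemma 1 is arbitrary, so the claim follows.

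**Choosing a design cheaply.** The formula

$$q_y(u)=\mathbb E\big[f(y\mid G)\exp(u^\top G-u^\top u/2)\big]$$

extends $q_y$ holomorphically to $\mathbb C^d$. On every ball, it and its gradient have bounds independent of $d$ and the reward. For a design $h$ in our list, the function $\phi(s)=q_y(a_i(sh))$ is therefore entire, with $|\phi|\le C_n$ on $|s|\le2$.

Interpolate $\phi$ at any $D$ distinct nodes $s_1,\dots,s_D\in(0,1)$. By Hermite's remainder formula, the error at $s=1$ is at most

$$2C_n\prod_l\frac{1-s_l}{2-s_l}\le2C_n2^{-D}.$$

Choose $D$ large. Divide $\lfloor N/(n+1)\rfloor$ samples equally among pilot runs of $s_lh$, for all $l$ and all listed $h$. Only then choose the nodes, small enough that every pilot meets the cost condition.

The pilot frequencies estimate each $\phi(s_l)$ with error $o(1)$. Interpolation is a fixed linear map, so it estimates the value and cost of every listed design to any prescribed accuracy. Among designs with estimated cost at most $\alpha/(n+2)$, select the one with the best estimated value. With probability tending to one, its value is at least $J^*-3\delta/4$, and its cost is a fixed fraction below $\alpha/(n+1)$.

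Run its first $n$ phases with $N'=\lfloor N/(n+1)\rfloor$ and output $\vartheta_{n+1}$. This is a one-pass ES, and its number of sums depends only on $A,B,\delta$. ∎

### Proof of Theorem 4

**With reuse.** Sample at the origin, and output a unit leading eigenvector of $\sum_{t:y_t=1}z_tz_t^\top$ with a random sign. The number $n$ of retained samples satisfies $n/d\to0.95p$, where $p=2\Phi(-3/2)$. Their first coordinate has second moment $1+\beta$, with $\beta=3\varphi(3/2)/p$. Their other coordinates are independent standard normals.

We use the following theorem (Benaych-Georges and Nadakuditi 2011). For $n$ centered Gaussian samples with covariance $I+\beta ee^\top$ and $d/n\to\gamma<\beta^2$, the leading sample eigenvalue separates from the others. The squared overlap of its eigenvector with $e$ tends to $(1-\gamma/\beta^2)/(1+\gamma/\beta)$.

In our case $\beta^2/\gamma=0.95p\beta^2>1.07$. The law of the sample covariance depends on the column of first coordinates only through its length. So our matrix can be coupled with the Gaussian one up to $o(1)$ in operator norm. The output therefore has $|\theta^1|$ bounded away from zero in probability. Since $J$ increases strictly with $|\theta^1|$, the first claim follows.

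**Without reuse.** Assume $k\le d/2$, since otherwise the bound is trivial, and condition on the seed. Fix $t$ and put $S=\sum_{s<t}\mathbb E(\theta_s^1)^2$. Compare the law of $(x_s^1,\rho_s)_{s<t}$ with independent draws from $\mathcal N(0,1)\otimes\chi_d$.

The chi-square densities and $\log(1+s)\ge s-s^2/2$ give

$$\mathrm{KL}(a+\chi^2_{d-2}\,\|\,\chi_d^2)\le C(1+a^2)/d\qquad(a\ge0).$$

Apply this with $a$ equal to the squared projection of $x_s$ onto a plane containing $\theta_s$ and the first axis. By the chain rule and convexity, the relative entropy between the two laws is at most $S/2+C$.

Let $\mathcal W\subset\mathbb R^{t-1}$ be the span of the $k$ weight sequences. It is determined by $(y_s,\rho_s)_{s<t}$. Given these variables under the reference law, the $x_s^1$ are independent, symmetric and uniformly subgaussian. The Gaussian integration in Lemma 4 and the entropy inequality give

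$$\mathbb E|P_{\mathcal W}(x_s^1)_{s<t}|^2\le C(k+S).$$

The same bound holds for $z_s^1=x_s^1-\theta_s^1$.

Every vector in the span of the sums is $\sum_sw_sz_s$ for some $w\in\mathcal W$. Except with exponentially small probability, the least singular value of $(z_1,\dots,z_N)$ is at least $\sqrt d/50$. By equivariance, the part of $\theta_t$ orthogonal to the sums is uniformly oriented, so it contributes $O(1/d)$ to $\mathbb E(\theta_t^1)^2$. Therefore

$$\mathbb E(\theta_t^1)^2\le\frac Cd\Big(k+\sum_{s<t}\mathbb E(\theta_s^1)^2\Big).$$

Gronwall's inequality gives $\mathbb E(\theta_t^1)^2\le Ck/d$ for all $t\le N+1$. Since $J(\theta)-J(0)\le C(\theta^1)^2$, the second claim follows. ∎
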